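# Minimax Inference on Absorbed Coefficients in Three-Dimensional Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exporter-year fixed effects absorb regressors such as the exporter's GDP. Sparsity of these effects restores identification, and we determine how much precision it can deliver. The panel has $N$ exporters, $M\ge2$ importers, a fixed number of periods, and one bounded, non-degenerate exporter-level regressor. At most $s=o(N/\log^3N)$ exporter-year effects are nonzero, and importer-year effects are unrestricted. The errors are independent across importers and have unknown, heterogeneous laws with covariance bounded by $\sigma^2$. The bounds $s$ and $\sigma$ are known. With $L=1\vee\log(s^2/N)$, the minimax half-length of a confidence interval has order
$$\frac{\sigma}{\sqrt{NM}}+\frac{\sigma s}{N\sqrt{M(M\wedge L)}}.$$
When $L\to\infty$ and $M/L\to\infty$, we obtain the exact constant and show that it is the same as under i.i.d. Gaussian errors. When $M=o(L)$, even the Gaussian rate is unattainable.

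## 1 Introduction

Chiang, Rodrigue and Sasaki (2019), henceforth CRS, study three-dimensional panels of the kind introduced by Mátyás (1997). With one exporter-level regressor, their richest specification is
$$y_{ijt}=x_{it}\beta+\alpha_{it}+\gamma_{jt}+\varepsilon_{ijt},\qquad i\le N,\ j\le M,\ t\le T.\tag{1.1}$$
In a gravity equation, $y_{ijt}$ is log exports from $i$ to $j$, $x_{it}$ is the exporter's log GDP, and $\beta$ is the income elasticity of exports.

CRS assume approximately sparse fixed effects and obtain $\sqrt{NM}$-consistent inference from a de-biased lasso. They require $s\log(NM)=o(\sqrt{N\wedge M})$ for the sparsity $s$, and more than eight error moments. Their eigenvalue condition excludes regressors that are collinear with the dummies, and their first footnote sets the GDP coefficient aside as unidentified under (1.1).

Yet this coefficient stands to gain the most from sparsity, because the saturated fixed effect estimator says nothing about it. We ask how far sparsity-based inference can be pushed in this case. Under the assumptions of Section 2, there are three answers.

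First, we find the minimax rate for every $M\ge2$. Accuracy of order $(NM)^{-1/2}$ is possible if and only if $s=O(\sqrt N)$. Beyond that point the rate has an elbow at $M\asymp L$, where $L=1\vee\log(s^2/N)$. The error falls like $1/M$ before the elbow and like $1/\sqrt M$ after it.

Second, when $L\to\infty$ and $M/L\to\infty$, the minimax half-length is
$$(1+o(1))\,\frac{\sigma s}{D}\sqrt{\frac{a}{ML}}.$$
Here $D$ is the total absolute deviation of $x_{it}$ from its yearly medians. The number $a$ comes from an explicit linear system. It increases from $\pi/4$ to $1$ as $\log s/\log N$ goes from $1/2$ to $1$.

Third, in this regime ignorance of the error laws costs nothing to first order. The lower bound uses i.i.d. Gaussian errors, whereas the estimator uses only a bound on second moments. This is possible because each exporter-year effect is observed against many importers.

**Related Literature.** The closest result is that of Kotekal and Gao (2024). For a Gaussian location model with $n$ observations, of which $k\le n/4$ have shifted means, they obtain the rate $n^{-1/2}+(k/n)/\sqrt{1\vee\log(k^2/n)}$ up to constants. They credit Carpentier and Verzelen with an independent derivation for small $k/n$. This line of work includes Cai and Jin (2010), Carpentier et al. (2021), and Wang, Chai and Gao (2026), all with Gaussian noise. Diakonikolas et al. (2026) treat other known noise laws. Fan, Tang and Shi (2012) and Beyhum (2019) study penalized regression with sparse incidental parameters. Our results allow a different unknown law for every error and, for $M\gg L\gg1$, give the leading constant.

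For arbitrarily corrupted batches of size $M$, Qiao and Valiant (2017) show that a corrupted fraction $\epsilon$ forces an error of order $\epsilon/\sqrt M$. Our rate can be smaller because a fixed effect shifts a whole batch by one amount. An elbow like ours appears in the estimation of binomial mixing distributions (Tian, Kong and Valiant, 2017; Vinayak et al., 2019).

Several tools are borrowed. Unbiased estimation of approximating polynomials follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), here through the U-statistics of Hoeffding (1948). Obtaining least favorable priors from duality and complex analysis follows Polyanskiy and Wu (2019), who build on Donoho and Liu (1991). Our variance bound uses the norm of Bargmann (1961). Appendix B.1 parametrizes a free boundary by a half-plane, as in Polubarinova-Kochina (1962).

**Organization:** Section 2 states the assumptions and Section 3 describes the estimator. Section 4 gives the main theorems, and Section 5 gives the bounds from which they follow. Section 6 discusses limitations. All proofs are in the appendix.

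## 2 The Model Framework

We call a pair $(i,t)$ a *cell*. Limits are taken as $N\to\infty$ with $T$ fixed, and $M$, $s$ and the design may depend on $N$.

**Assumption 1 (Errors).** The arrays $(\varepsilon_{ijt})_{i,t}$, $j=1,\dots,M$, are independent and have mean zero. For each $(j,t)$, the covariance matrix of $(\varepsilon_{ijt})_{i\le N}$ is at most $\sigma^2I_N$.

This holds if the pairs $(i,j)$ are independent, as in CRS, and all variances are at most $\sigma^2$. Serial dependence is unrestricted.

**Assumption 2 (Design).** The regressor is non-random. For a constant $K$, we have $|x_{it}|\le K$ and
$$D:=\sum_{t=1}^T\sum_{i=1}^N|x_{it}-x_t^{\rm med}|\ge N/K,$$
where $x_t^{\rm med}$ is a median of $x_{1t},\dots,x_{Nt}$.

**Assumption 3 (Sparsity).** At most $s$ of the $\alpha_{it}$ are nonzero, where $s\ge1$ and $s(\log N)^3/N\to0$. Also $M\ge2$.

The effects $\gamma_{jt}$ are arbitrary, so they include importer effects and year effects. A nonzero time-invariant exporter effect counts as $T$ cells.

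Let $\mathcal P$ be the set of all laws of the data generated by (1.1) under these assumptions, with $\beta\in\mathbb R$. Fix $\tau\in(0,1/2)$ and define
$$R=\inf\Big\{r:\ \sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\widehat\beta-\beta|>r\big)\le\tau\ \text{ for some estimator }\widehat\beta\Big\}.$$
Estimators may be randomized and may use $s$ and $\sigma$. Thus $R$ is the minimax half-length of a fixed-length confidence interval with uniform coverage $1-\tau$. Let $R^{\rm G}\le R$ be the same quantity for the submodel with i.i.d. $N(0,\sigma^2)$ errors.

We remove $\gamma_{jt}$ by subtracting the average over exporters:
$$\widetilde y_{ijt}:=y_{ijt}-\frac1N\sum_{i'}y_{i'jt}=\theta_{it}+\alpha_{it}+\widetilde\varepsilon_{ijt},\qquad\theta_{it}=x_{it}\beta+\lambda_t,$$
where $\lambda_t=-N^{-1}\sum_i(x_{it}\beta+\alpha_{it})$. This is an orthogonal projection for each $(j,t)$, so $\widetilde\varepsilon$ satisfies Assumption 1.

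## 3 Overview of the Method

We correct a lasso estimate with a bounded score $G$ that is steep at zero. If $|G|\le1$ and $G'(0)=c$, a nonzero effect moves the estimating equation by at most one, and the resulting bias is proportional to $1/c$. The variance of estimating $G$ limits how large $c$ can be.

The tuning parameters are $\delta\in(0,1/10)$, $\kappa\in(0,1)$ and $c>0$. Let $J_0$ contain the first $m_0=\lceil\delta M\rceil$ importers, and let $J_1$ contain the other $m=M-m_0$.

**Step 1:** Let $\bar y_{it}$ be the average of $\widetilde y_{ijt}$ over $J_0$. Obtain $(\widetilde\beta,\widetilde\lambda)$ by minimizing, over $(\beta',\lambda',\alpha')$,
$$\frac12\sum_{i,t}(\bar y_{it}-x_{it}\beta'-\lambda_t'-\alpha'_{it})^2+\Lambda\sum_{i,t}|\alpha_{it}'|,\qquad\Lambda=\sigma\sqrt{\frac N{sm_0}}.$$
Put $\widetilde\theta_{it}=x_{it}\widetilde\beta+\widetilde\lambda_t$.

**Step 2:** Keep a cell if the median of $\widetilde y_{ijt}$ over $J_0$ is within $5\sigma$ of $\widetilde\theta_{it}$. In each period, rank the kept cells by $x_{it}$. Set $w_{it}=1$ on the upper half and $w_{it}=-1$ on the lower half. A middle cell and all dropped cells get weight zero. With $\widehat D=\sum w_{it}x_{it}$, we have
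$$\sum_iw_{it}=0\ \text{ for each }t,\qquad D-2K\cdot\#\{\text{dropped cells}\}\le\widehat D\le D.\tag{3.1}$$

**Step 3:** Let $G(\zeta)=\sum_rg_r\zeta^r$ be the odd entire function constructed from $(\delta,\kappa,c)$ in Lemma 5. Let $G_d$ be its Taylor polynomial of degree $d=\lfloor\delta m/10\rfloor$. With $v_{ijt}=\sqrt m(\widetilde y_{ijt}-\widetilde\theta_{it})/\sigma$, compute
$$U_{it}=\sum_{r=0}^dg_r\binom mr^{-1}\sum_{A\subset J_1,\,|A|=r}\ \prod_{j\in A}v_{ijt}.$$
The inner sums are elementary symmetric polynomials, so this takes $O(md)$ operations per cell. Given the $J_0$ data, $U_{it}$ is exactly unbiased for $G_d$ evaluated at the common mean of the $v_{ijt}$, whatever the error laws are.

**Step 4:** Set
$$\widehat\beta=\widetilde\beta+\frac{\sigma}{\sqrt m\,\widehat D\,g_1}\sum_{i,t}w_{it}U_{it},$$
with $\widehat\beta=\widetilde\beta$ if the denominator vanishes. Report the interval $\widehat\beta\pm(1+5\delta)\sigma s/(cD\sqrt M)$.

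## 4 The Main Theory

Recall that $L=1\vee\log(s^2/N)$. We write $\asymp$ when a ratio stays bounded away from zero and infinity, and $\sim$ when it tends to one.

**Theorem 1 (Minimax Rate).** *Under Assumptions 1–3,*
$$R\asymp\frac\sigma{\sqrt{NM}}+\frac{\sigma s}{N\sqrt{M(M\wedge L)}}.$$

See Appendix A.1 for the proof. To state the constant, take $\kappa\in[0,1]$ and consider the linear system
$$p_0=1,\qquad p_l=\frac1\pi\sum_{n\ge0}\frac{\kappa^{2l+2n+1}q_n}{2l+2n+1}\ \ (l\ge1),\qquad q_l=\frac2\pi\sum_{n\ge0}\frac{p_n}{2l+2n+1}\ \ (l\ge0).\tag{4.1}$$
Appendix B.1 shows that it has a unique square-summable solution, and that each round of iteration at least halves the error. For $\kappa<1$, define
$$b(\kappa)=\Big(\sum_lp_l\Big)^2,\qquad a(\kappa)=b(\kappa)-\frac12\Big(\sum_lq_l\kappa^{2l+1}\Big)^2.$$
Set $a(1)=\pi/4$ and $b(1)=\infty$.

**Lemma 1 (The Constants).** *On $[0,1]$, the function $a$ decreases continuously and strictly from $1$ to $\pi/4$. The function $b$ increases continuously and strictly from $1$ to $\infty$.*

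See Appendix B.4 for the proof. When $L\to\infty$, we have $0<L<\log s$ for large $N$. There is then a unique $\kappa_N\in(0,1)$ with
$$\frac{a(\kappa_N)}{b(\kappa_N)}=\frac{L}{\log s}.$$

**Theorem 2 (Exact Constant).** *Suppose that Assumptions 1–3 hold, $L\to\infty$ and $M/L\to\infty$. Then, for every $\tau\in(0,1/2)$,*
$$R\sim R^{\rm G}\sim\frac{\sigma s}{D}\sqrt{\frac{a(\kappa_N)}{ML}}.\tag{4.2}$$
*In particular, $a(\kappa_N)\to\pi/4$ if $\log s/\log N\to1/2$, and $a(\kappa_N)\to1$ if $\log s/\log N\to1$.*

**Corollary 1 (The Price of Unknown Error Laws).** *Suppose that Assumptions 1–3 hold and $L\to\infty$. The formula for $R^{\rm G}$ in (4.2) holds without the condition $M/L\to\infty$, and*
$$R/R^{\rm G}\asymp1\vee\sqrt{L/M}.$$

Both statements are proved in Appendix A.2.

**Remark 1.** The score suggested by characteristic functions is $G(\mu)=\sin(c\mu)$. Its unbiased estimator from $\xi\sim N(\mu,1)$ is $e^{c^2/2}\sin(c\xi)$, with variance $\sinh(c^2)$ at $\mu=0$. Keeping the total variance below $s^2$ requires $c^2\le(1+o(1))L$, which corresponds to $a=1$. Theorem 2 improves on this strictly whenever $\log s/\log N$ stays away from one.

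## 5 Upper and Lower Bounds

Assumptions 1–3 are maintained throughout this section.

### 5.1 Upper Bounds

**Proposition 1 (The De-Biased Estimator).** *Fix $\delta\in(0,1/10)$ and $\kappa\in(0,1)$. There is $\eta=\eta(\delta,\kappa)>0$ with the following property. If $c\to\infty$ and*
$$a(\kappa)c^2\le(1-\delta)L,\qquad b(\kappa)c^2\le(1-\delta)\log s,\qquad c^2\le\eta M,\tag{5.1}$$
*then the interval of Step 4 covers $\beta$ with probability tending to one, uniformly over $\mathcal P$.*

The first inequality controls the variance from cells with $\alpha_{it}=0$, and the second controls the variance from the other cells. The third ensures that there are enough importers to estimate a polynomial of the required degree.

**Proposition 2 (A Linear Score).** *We have $R=O\big(\sigma(\sqrt N+s)/(N\sqrt M)\big)$.*

The proofs are in Appendices A.3 and A.4.

### 5.2 Lower Bounds

**Proposition 3 (Gaussian Errors).** *Fix $\delta\in(0,1/10)$ and $\kappa\in(0,1]$. Suppose that $L\to\infty$ and*
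$$a(\kappa)c^2\ge(1+\delta)L,\qquad b(\kappa)c^2\ge(1+\delta)\log s.$$
*Then $R^{\rm G}\ge(1-4\delta)\sigma s/(cD\sqrt M)$ for all large $N$.*

**Proposition 4 (Two-Point Errors).** *If $s\to\infty$, then $R\ge(1-o(1))\,\sigma s/(DM)$.*

The proofs are in Appendices A.5 and A.6.

**Remark 2.** Both constructions use exactly sparse effects and independent errors with moments of all orders. Their $\gamma_{jt}$ are year effects only. If $s=o(M)$, the effects in Proposition 3 have Euclidean norm $o_p(\sigma)$, so the norm bound in Assumption 2 of CRS does not help.

Exact collinearity is not essential for Proposition 3 either. Let $r$ be its lower bound, and replace the regressor by $x_{it}+u_{ijt}$ with $r^2\sum u_{ijt}^2=o(\sigma^2)$. By Pinsker's inequality, each law in the proof changes by $o(1)$ in total variation, so the bound persists.

## 6 Discussions

For an absorbed regressor, exact sparsity supports $\sqrt{NM}$ accuracy up to $s\asymp\sqrt N$ and no further. Past that point, a number of importers much larger than $L$ makes a variance bound as useful as full knowledge that the errors are Gaussian.

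Several questions remain open. When $M=O(L)$, we determine the rate of $R$ but not its constant. The upper bounds cover one regressor and exact sparsity, and we do not claim them for the approximately sparse class of CRS. They also use known bounds $s$ and $\sigma$. In the Gaussian location model, Wang, Chai and Gao (2026) show that confidence intervals pay for not knowing the amount of contamination.

Finally, the asymptotics are driven by $L$, which grows slowly, and we offer no finite-sample evidence. Sparsity itself is a substantive assumption that depends on the parametrization (Kolesár, Müller and Roelsgaard, 2026).

# Mathematical Appendix

By scaling, we take $\sigma=1$. Stochastic orders are uniform over $\mathcal P$. Constants $C$ may depend on $K,T,\delta,\kappa$. We write $a=a(\kappa)$, $b=b(\kappa)$, $\phi$ for the standard normal density, $\Delta_\theta$ for a point mass, and $\mathbb H$ for the upper half-plane. Without subscripts, $x$ and $y$ denote real and imaginary parts. An entire function is called real if it is real on $\mathbb R$.

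We use the following classical facts (see Boas, 1954, and Ransford, 1995).

- **Bernstein's inequalities.** If $f$ is entire of exponential type at most $\Omega$, then $\sup_{\mathbb R}|f'|\le\Omega\sup_{\mathbb R}|f|$. If $f$ is a polynomial of degree at most $M$, then $|f'(x)|\le M(1-x^2)^{-1/2}\sup_{[-1,1]}|f|$ for $|x|<1$.
- **Minimum principle.** For a harmonic function that is bounded below on a half-plane or a slit sphere, the minimum principle holds with finitely many boundary points ignored.
- **Phragmén–Lindelöf principle.** Let $v$ be subharmonic on $\mathbb H$. Suppose $\limsup v\le0$ at each point of $\mathbb R\cup\{\infty\}$, except at finitely many real points $w_0$ near which $v\le C|w-w_0|^{-1/2}$. Then $v\le0$.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

It suffices to prove each bound along a further subsequence of any given subsequence.

For the upper bound, use Proposition 2 if $M\wedge L$ is bounded. If $M\wedge L\to\infty$, use Proposition 1 with $\kappa=1/2$, $\delta=1/20$, and $c^2$ a small constant multiple of $M\wedge L$. Condition (5.1) holds because $L\le\log s$.

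For the lower bound, take Gaussian errors, no fixed effects, and $\beta=\pm u/\sqrt{NM}$. The total variation distance is at most $Cu$, which is below $1-2\tau$ for small $u$. Hence $R\ge u/\sqrt{NM}$, which suffices if $L$ is bounded. If $L\to\infty$, Proposition 3 with $\kappa=1$ gives the order $s/(N\sqrt{ML})$, and Proposition 4 gives the order $s/(NM)$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

Put $c_N^2=L/a(\kappa_N)=\log s/b(\kappa_N)$. The right side of (4.2) is $s/(c_ND\sqrt M)$. Pass to a subsequence on which $\kappa_N\to\kappa_*\in[0,1]$.

For the upper bound, fix $\kappa\in(0,1)$ and take $c^2=(1-\delta)\min\{L/a(\kappa),\log s/b(\kappa)\}$. Then $c\to\infty$ and $c^2=o(M)$, so Proposition 1 applies. Moreover,
$$\frac{c^2}{c_N^2}\to(1-\delta)\min\Big\{\frac{a(\kappa_*)}{a(\kappa)},\frac{b(\kappa_*)}{b(\kappa)}\Big\}.$$
By Lemma 1, this limit tends to one as $\kappa\to\kappa_*$ and $\delta\to0$.

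For the lower bound, fix $\kappa\in(\kappa_*,1]$, or $\kappa=1$ if $\kappa_*=1$. Take $c^2=(1+\delta)L/a(\kappa)$. Eventually $\kappa_N\le\kappa$, so $b(\kappa)c^2\ge(1+\delta)\log s$ and Proposition 3 applies. Let $\kappa\to\kappa_*$ and $\delta\to0$. This proves Theorem 2.

The lower bound did not use $M/L\to\infty$. In the Gaussian submodel, replace each $y_{ijt}$ by the $k$ variables $y_{ijt}+\sqrt k(\xi_l-\bar\xi)$, $l\le k$, using fresh independent standard normals $\xi_l$. The new variables are independent, with the original means and variance $k$. This gives a panel with $kM$ importers and the same value of $\sigma/\sqrt M$. Taking $k=N$ yields the upper bound for $R^{\rm G}$ for every $M$. The order of $R/R^{\rm G}$ follows from Theorem 1, since $s/\sqrt N=e^{L/2}\gg\sqrt L$. ∎

### A.3 Proof of Proposition 1

Put $h_{it}=\sqrt m(\theta_{it}-\widetilde\theta_{it})$ and $\mu_{it}=h_{it}+\sqrt m\,\alpha_{it}$. Given the $J_0$ data, $\mu_{it}$ is the mean of $v_{ijt}$ for every $j\in J_1$. By (3.1), $\sum w_{it}h_{it}=\sqrt m\widehat D(\beta-\widetilde\beta)$. Hence
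$$\widehat\beta-\beta=\frac1{\sqrt m\,\widehat Dg_1}\sum_{i,t}w_{it}(U_{it}-g_1h_{it}).\tag{A.1}$$
Lemma 6 gives $\|h\|_\infty=O_p(\sqrt{s/N})$. Since $c^2=O(\log N)$, Assumption 3 implies
$$c\|h\|_\infty=o_p(1),\qquad N(c\|h\|_\infty)^3=o_p(s).\tag{A.2}$$
We work on the event $\|h\|_\infty\le1$, whose probability tends to one. Call a cell *null* if $\alpha_{it}=0$, *moderate* if $0<|\alpha_{it}|\le12$, and *large* otherwise.

**Step 1: Screening.** Suppose the median in a cell is at distance at least $u\ge1$ from $\theta_{it}+\alpha_{it}$. Then so are at least half of its $m_0$ independent observations. By Chebyshev's inequality and a union bound over subsets, this has probability at most $(2/u)^{m_0}$.

A null cell is dropped only if this event occurs with $u=4$. The number of dropped cells is therefore at most $s+O_p(N2^{-m_0})=o_p(N)$, and $\widehat D/D\to1$ in probability.

A large cell is kept only if the event occurs with $u=|\alpha_{it}|/2$. This has probability at most $(4/|\alpha_{it}|)^{m_0}\le(4/|\alpha_{it}|)^{10d}$.

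**Step 2: Truncation.** For entire $f$ and real $\mu$, define
$$V(f,\mu)=\sum_{r\ge0}\frac{|f^{(r)}(\mu)|^2}{(1-\delta)^r\,r!}=\frac{1-\delta}\pi\int_{\mathbb C}|f(\mu+\zeta)|^2e^{-(1-\delta)|\zeta|^2}\,dx\,dy.\tag{A.3}$$
The equality follows by integrating in polar coordinates. The square root of $V$ is a norm in $f$ and dominates $|f(\mu)|$. If $|f(\zeta)|\le Ae^{B|\zeta|}$, then $V(f,\mu)\le CA^2e^{2B|\mu|+2B^2}$.

Let $\Omega=c\sqrt{2b/\delta}$. Lemma 5 and Bernstein's inequality give $|g_r|\le2\Omega^r/r!$ for large $N$. Consequently, for every $u\ge1$,
$$|G(\zeta)-G_d(\zeta)|\le2^{-d}e^{2\Omega|\zeta|},\qquad|G_d(\zeta)|\le2u^de^{\Omega|\zeta|/u}.\tag{A.4}$$
Choose $\eta$ so small that $52\Omega\sqrt m+8\Omega^2\le d$ for large $N$. Note that $d\to\infty$.

On null and moderate cells, $|\mu_{it}|\le13\sqrt m$, so $V(G-G_d,\mu_{it})\le C(e/4)^d\to0$. Combining this with Lemma 5 and (A.3) gives
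$$\begin{aligned}&V(G_d,\mu_{it})\le Ce^{ac^2}&&\text{on null cells},\\&V(G_d,\mu_{it})\le Ce^{bc^2},\quad|G_d(\mu_{it})|\le1+o(1)&&\text{on moderate cells}.\end{aligned}\tag{A.5}$$

On a large cell, take $u=|\alpha_{it}|$ in (A.4). Since $|\mu_{it}|\le2u\sqrt m$, both $V(G_d,\mu_{it})$ and $|G_d(\mu_{it})|$ are at most $C(eu^2)^d$. For $u\ge12$, we have $(eu^2)^d(4/u)^{10d}\le2^{-d}$. Step 1 and Markov's inequality now give
$$\sum_{\text{kept large cells}}\big\{V(G_d,\mu_{it})+|G_d(\mu_{it})|\big\}=o_p(s).\tag{A.6}$$

**Step 3: Bias and variance.** Since $G$ is odd, $|G_d(h)-g_1h|\le C(c|h|)^3$ when $\Omega|h|\le1$. By Lemma 7, (A.2), (A.5) and (A.6), the conditional mean of the sum in (A.1) has absolute value at most $s+o_p(s)$.

By Lemma 7 and (5.1), its conditional variance is at most
$$C\big(Ne^{ac^2}+se^{bc^2}\big)+o_p(s)\le Cs^2\big(e^{-\delta L}+s^{-\delta}\big)+o_p(s)=o_p(s^2).$$
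Finally, $g_1\sim c\sqrt{1-4\delta}$ and $m\sim(1-\delta)M$. Therefore
$$|\widehat\beta-\beta|\le\frac{1+o_p(1)}{\sqrt{(1-\delta)(1-4\delta)}}\cdot\frac s{cD\sqrt M}.$$
The claim follows because $\{(1-\delta)(1-4\delta)\}^{-1/2}<1+5\delta$. ∎

### A.4 Proof of Proposition 2

Run Step 1 of Section 3 with $m_0=\lceil M/2\rceil$, so that $m\ge M/3$. Fix $A\ge1$. Keep a cell if $|\bar y_{it}-\widetilde\theta_{it}|\le2A/\sqrt{m_0}$, and form the weights as in Step 2.

Write $e_{it}=\bar y_{it}-\theta_{it}-\alpha_{it}$, which has variance at most $1/m_0$. By Lemma 6, we may work on the event $\|\widetilde\theta-\theta\|_\infty\le A/\sqrt{m_0}$.

A null cell is dropped only if $|e_{it}|>A/\sqrt{m_0}$, which has probability at most $A^{-2}$. For large enough $A$, Markov's inequality and (3.1) give $\widehat D\ge D/2$ with probability at least $1-\tau/2$ for large $N$.

A cell with $|\alpha_{it}|>6A/\sqrt{m_0}$ is kept only if $|e_{it}|\ge|\alpha_{it}|/2$. This has probability at most $4/(m_0\alpha_{it}^2)$. Hence $\sum_{\rm kept}|\alpha_{it}|=O_p(s/\sqrt M)$.

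Now consider
$$\frac1{m\widehat D}\sum_{i,t}\sum_{j\in J_1}w_{it}\widetilde y_{ijt}=\beta+\frac1{\widehat D}\Big(\sum_{i,t}w_{it}\alpha_{it}+\frac1m\sum_{j\in J_1}\sum_{i,t}w_{it}\widetilde\varepsilon_{ijt}\Big).$$
The last term in parentheses has conditional mean zero and conditional variance at most $T^2N/m$. The claim follows. ∎

### A.5 Proof of Proposition 3

Suppose that two priors have $\beta=r$ and $\beta=-r$, and that each gives probability $1-o(1)$ to $\|\alpha\|_0\le s$. If the two marginal laws of the data are $o(1)$ apart in total variation, the minimax half-length is eventually at least $r$. Otherwise, the sign of an estimator would be a test with total error at most $2\tau+o(1)$. We construct such priors.

**Step 1: An inequality for Gaussian convolutions.** Let $\epsilon=s/N$. Let $\Pi_0$ be the law with density $(2/\pi)(1+x^2)^{-2}$, and put $\varrho=\phi+\epsilon\,\Pi_0*\phi$. Write $\|\cdot\|_\varrho$ for the norm of $L^2(\varrho(\xi)d\xi)$. Since $\Pi_0*\phi(\xi)\ge(1+\xi^2)^{-2}/C$,
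$$\int\frac{\phi(\xi-x)^2}{\varrho(\xi)}d\xi\le\min\Big\{e^{x^2},\frac{C(1+x^2)^2}\epsilon\Big\}.$$
Let $\psi$ be real, continuous and compactly supported, and let $F=\psi*\phi$. By the Cauchy–Schwarz inequality,
$$|F(x+\mathrm iy)|^2\le e^{y^2}\|\psi\|_\varrho^2\min\Big\{e^{x^2},\frac{C(1+x^2)^2}\epsilon\Big\}.$$
Put $B^2=e^{(1+\delta/2)L}$. Then $B^2\le e^{ac^2}$, and $CB^2/\epsilon=Cse^{\delta L/2}\le e^{bc^2}$ for large $N$. Lemma 3 and homogeneity therefore give, for large $N$ and all $|\theta|\le1/c$,
$$|F(\theta)-F(-\theta)|\le2(1+\delta)c|\theta|\max\Big\{\sup_x\frac{|F(x)|}{1+x^2},\ \frac{\|\psi\|_\varrho}B\Big\}.$$

**Step 2: Duality.** Regard $F(\theta)-F(-\theta)$ as a linear functional of $(F/(1+x^2),\psi/B)\in C_0(\mathbb R)\times L^2(\varrho)$, with the maximum norm. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ and a function $k$ with
$$\phi(\cdot-\theta)-\phi(\cdot+\theta)=\nu*\phi+k\varrho,\qquad\int(1+x^2)\,d|\nu|+B\|k\|_\varrho\le2(1+\delta)c|\theta|.\tag{A.7}$$
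Replacing $\nu$ and $k$ by their odd parts preserves (A.7). The positive and negative parts $\nu_+$ and $\nu_-$ then have equal mass, at most $(1+\delta)c|\theta|$. Define the probability measures
$$\Pi_\pm^\theta=\frac{\Delta_{\pm\theta}+\nu_\mp+(\delta\epsilon/T)\Pi_0}{1+\nu_+(\mathbb R)+\delta\epsilon/T},$$
and let $f_\pm=\Pi_\pm^\theta*\phi$.

By (A.7), $|f_+-f_-|\le|k|\varrho$. Also $f_++f_-\ge\varrho/C$, because $\phi(\xi-\theta)+\phi(\xi+\theta)\ge2e^{-\theta^2/2}\phi(\xi)$. Hence
$$\int(\sqrt{f_+}-\sqrt{f_-})^2\le C\|k\|^2_\varrho\le C(c\theta)^2/B^2.\tag{A.8}$$

**Step 3: The priors.** Let $r=(1-4\delta)s/(cD\sqrt M)$ and $\theta^*_{it}=\sqrt M\,r(x_{it}-x_t^{\rm med})$. Then
$$c|\theta^*_{it}|\le C\epsilon,\qquad\sum_{i,t}c|\theta^*_{it}|=(1-4\delta)s.$$
Under the prior $\pm$, set $\beta=\pm r$ and $\gamma_{jt}=\mp rx_t^{\rm med}$. Draw $\mu_{it}$ independently from $\Pi_\pm^{\theta^*_{it}}$, and put $\alpha_{it}=(\mu_{it}\mp\theta^*_{it})/\sqrt M$.

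The number of nonzero effects is a sum of independent indicators. Its mean is at most $(1+\delta)(1-4\delta)s+\delta s\le(1-2\delta)s$. By Chebyshev's inequality, it exceeds $s$ with probability $o(1)$.

The statistics $M^{-1/2}\sum_jy_{ijt}\sim N(\mu_{it},1)$ are sufficient. By (A.8), the squared Hellinger distance between their two joint laws is at most $CN\epsilon^2/B^2=Ce^{-\delta L/2}\to0$. This proves the proposition.

Finally, (A.7) gives $E\|\alpha\|^2\le Cs/M$, as used in Remark 2. ∎

### A.6 Proof of Proposition 4

Fix $\delta\in(0,1)$. Let $r=(1-\delta)s/(DM)$ and $\theta^*_{it}=r(x_{it}-x_t^{\rm med})$, which tends to zero uniformly. For a polynomial $f$ of degree at most $M$, Bernstein's inequality gives
$$|f(\theta)-f(-\theta)|\le2M\arcsin|\theta|\,\sup_{[-1,1]}|f|.$$
As above, there is an odd signed measure $\nu$ on $[-1,1]$, of total variation at most $2M\arcsin|\theta|$, that represents this functional. The probability measures proportional to $\Delta_\theta+\nu_-$ and $\Delta_{-\theta}+\nu_+$ then share their first $M$ moments.

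Under the prior $\pm$, draw $\mu_{it}$ independently from the corresponding measure with $\theta=\theta^*_{it}$. Set $\beta=\pm r$, $\gamma_{jt}=\mp rx_t^{\rm med}$ and $\alpha_{it}=\mu_{it}\mp\theta^*_{it}$. Given these values, let the $y_{ijt}\in\{-1,1\}$ be independent with means $\mu_{it}$. Assumption 1 holds.

The probability of any outcome in a cell is a polynomial of degree $M$ in $\mu_{it}$. The two marginal laws of the data are therefore identical. The expected number of nonzero effects is at most $M\sum\arcsin|\theta^*_{it}|=(1-\delta+o(1))s$. The testing argument of Appendix A.5 gives $R\ge r$ eventually. ∎

## B Auxiliary Lemmas

### B.1 A Pair of Analytic Functions

The numbers $1/\{\pi(n+1/2)\}$, $n\in\mathbb Z$, are the Fourier coefficients of the unimodular function $\mathrm ie^{-\mathrm it/2}$ on $(0,2\pi)$. Hence the Hankel matrix with entries $2/\{\pi(2l+2n+1)\}$ has norm at most one on $\ell^2$.

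Eliminating $q$ from (4.1) gives $p=(1,0,0,\dots)'+B_\kappa p$, where $B_\kappa$ has non-negative entries and norm at most $1/2$. The Neumann series yields the unique $\ell^2$ solution. Each $p_l$ and $q_l$ is a power series in $\kappa$ with non-negative coefficients, and $p_l\le C\kappa^{2l}$.

For $\kappa\in(0,1]$, put
$$P(w)=\sum_lp_lw^{2l}\quad(|w|<1/\kappa),\qquad Q(w)=\sum_lq_lw^{-2l-1}\quad(|w|>1).$$
Thus $b=P(1)^2$ and $a=b-Q(1/\kappa)^2/2$ when $\kappa<1$. Expanding the kernels shows that (4.1) is equivalent to
$$Q(w)=\frac1\pi\int_{-1}^1\frac{P(t)}{w-t}dt,\qquad P(w)=1+\frac1{2\pi}\int_{-\kappa}^\kappa\frac{Q(1/t)}{1/w-t}dt.\tag{B.1}$$
These formulas extend both functions to $\mathbb H$, with $P(-\bar w)=\overline{P(w)}$ and $Q(-\bar w)=-\overline{Q(w)}$. The densities are analytic, so both functions continue analytically across
$$I_0=(-1,1),\qquad I_1=\{1<|t|<1/\kappa\},\qquad I_2=\{|t|>1/\kappa\}\cup\{\infty\}.$$
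Values on these sets are limits from $\mathbb H$. The function $P$ is real on $I_0\cup I_1$, and $Q$ is real on $I_1\cup I_2$. The jump formula for Cauchy integrals gives
$$\operatorname{Im}Q=-P\ \text{ on }I_0,\qquad\operatorname{Im}P=Q/2\ \text{ on }I_2.\tag{B.2}$$

For $\kappa<1$, $P$ is analytic at $1$ and $Q$ is analytic at $1/\kappa$. Up to analytic terms,
$$Q=-\frac P\pi\log(w-1)\ \text{ near }1,\qquad P=-\frac Q{2\pi}\log(w-1/\kappa)\ \text{ near }1/\kappa.\tag{B.3}$$

For $\kappa=1$, the solution is explicit:
$$P=\cosh\vartheta,\qquad Q=\sinh\vartheta-\mathrm i\cosh\vartheta,\qquad\vartheta=\frac14\log\frac{1+w}{1-w}.\tag{B.4}$$
Indeed, $\vartheta$ maps $\mathbb H$ onto the strip $0<\operatorname{Im}\vartheta<\pi/4$. The functions in (B.4) are real on $I_0$ and $I_2$ respectively, satisfy (B.2), and have $P(0)=1$ and $Q(\infty)=0$. They are $O(|w\mp1|^{-1/4})$ near $\pm1$. Reflection and Cauchy's formula give (B.1), and the same growth bound makes their coefficients square-summable.

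Define
$$z=Q+\mathrm iP=x+\mathrm iy,\qquad S(w)=\int_0^wP\,dz,\qquad\Phi=-\mathrm iS-\frac{P^2}2=-\frac12-\mathrm i\int_0^wP\,dQ.$$

**Lemma 2 (Boundary Values).** *Let $\kappa\in(0,1]$.*

*(i) We have $y>0$ on $\mathbb H$. On $I_0$, $z$ and $S$ are real, $z$ is odd, and $z'>0$.*

*(ii) On $I_1\cup I_2$, $2\operatorname{Re}\Phi=\min\{a+Q^2/2,\ b\}$.*

*(iii) On $I_1$, $2\operatorname{Im}S=b+y^2$. On $I_2$, $2\operatorname{Im}S=a+x^2+y^2$.*

*Proof.* By (B.2),
$$y=0\ \text{ on }I_0,\qquad(Q,P)=(x,y)\ \text{ on }I_1,\qquad(Q,P)=(2x,\ y+\mathrm ix)\ \text{ on }I_2.\tag{B.5}$$

(i) Reality and oddness follow from (B.5) and symmetry. For $\kappa=1$, the rest follows from $z=\sinh\vartheta$.

Let $\kappa<1$. The function $\operatorname{Im}Q$ is bounded, being a Poisson integral of a bounded function. By (B.3), $\operatorname{Re}P$ is bounded below. Hence $y$ and $H:=\operatorname{Im}(Q+2\mathrm iP)=y+\operatorname{Re}P$ are bounded below.

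On $I_2$, $Q+2\mathrm iP$ is purely imaginary. So $H$ extends by even reflection to a harmonic function on the sphere slit along $[-1/\kappa,1/\kappa]$. Its boundary values are $P\ge1$ on $I_0$ and $2P\ge2$ on $I_1$. Thus $H\ge1$, and $y=H/2>0$ on $I_2$. Also $y=P>0$ on $I_1$. The minimum principle gives $y>0$ on $\mathbb H$, and Hopf's lemma gives $z'>0$ on $I_0$.

(ii) We have $d\operatorname{Re}\Phi=0$ along $I_1$ and $d\operatorname{Re}\Phi=Q\,dQ/2$ along $I_2$. It remains to find the constants.

Let $\kappa<1$. On $I_0$, $\operatorname{Re}\Phi=-P^2/2$, which tends to $-b/2$ at $1$. By (B.3),
$$\Phi'(w)=\frac{\mathrm ib}{\pi(w-1)}+O\Big(\log\frac1{|w-1|}\Big).$$
Passing over $1$ from left to right along a shrinking half-circle therefore adds $b$ to $\Phi$. So $\operatorname{Re}\Phi=b/2$ on $I_1$, using symmetry for the negative half.

At $\pm1/\kappa$, $\Phi'$ has only a logarithmic singularity, so $\Phi$ is continuous. Hence, on $I_2$,
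$$2\operatorname{Re}\Phi=b+\{Q^2-Q(1/\kappa)^2\}/2=a+Q^2/2.$$
Since $|Q|<Q(1/\kappa)$ on $I_2$ and $|Q|>Q(1/\kappa)$ on $I_1$, (ii) follows.

For $\kappa=1$, integrating (B.4) along the imaginary axis gives
$$2\operatorname{Re}\Phi(\infty)=-1+2\int_0^{\pi/4}\cos t\,(\cos t+\sin t)\,dt=\frac\pi4.$$

(iii) Use $\operatorname{Im}S=\operatorname{Re}(\Phi+P^2/2)$ together with (ii) and (B.5). ∎

### B.2 A Bernstein-Type Inequality

**Lemma 3 (Maximal Slope).** *Fix $\kappa\in(0,1]$. Let $F$ be real entire, with $|F(x)|\le1+x^2$ on $\mathbb R$ and*
$$|F(x+\mathrm iy)|^2\le(1+x^2)^2\exp\big\{y^2+\min(ac^2+x^2,\ bc^2)\big\}\quad\text{on }\mathbb C.$$
*Then $\sup_{|x|\le1/c}|F'(x)|\le(1+o(1))c$ as $c\to\infty$, uniformly over such $F$.*

*Proof.* By Lemma 2(i), $|1-\mathrm icz|^2\ge1+c^2x^2$ on $\mathbb H$. The function
$$v(w)=\log|F(cz(w))|-2\log|1-\mathrm icz(w)|-c^2\operatorname{Im}S(w)$$
is therefore subharmonic on $\mathbb H$. The hypotheses and Lemma 2(i),(iii) give $v\le0$ on $I_0\cup I_1\cup I_2$.

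For fixed $c$, $v$ is at most a multiple of $1+|z|^2+|S|$. By (B.3) or (B.4), this is $O(|w-w_0|^{-1/2})$ near each of the points $w_0=\pm1,\pm1/\kappa$. The Phragmén–Lindelöf principle gives $v\le0$.

Since $z(0)=0$ and $z'(0)>0$, we may use $z$ as a coordinate near zero. There $S$ is real on the real axis and $dS/dz=P\to1$. Thus $\operatorname{Im}S=(1+o(1))y$ as $z\to0$. Substituting $z=\zeta/c^2$, and using that $F$ is real, we obtain
$$\log|F(\zeta/c)|\le|\operatorname{Im}\zeta|+o(1),$$
uniformly in $F$ and locally uniformly in $\zeta\in\mathbb C$.

By Montel's theorem, any sequence of these rescaled functions with $c\to\infty$ has a locally uniformly convergent subsequence. Its limit $f$ satisfies $|f(\zeta)|\le e^{|\operatorname{Im}\zeta|}$. Bernstein's inequality gives $|f'|\le1$ on $\mathbb R$, and the derivatives converge locally uniformly. ∎

### B.3 Functions Attaining the Bound

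**Lemma 4 (Near-Extremal Functions).** *Fix $\kappa\in(0,1)$. There are odd real entire functions $F_c$ such that*

*(i) $|F_c(x+\mathrm iy)|^2\le2\exp\{y^2+\min(ac^2+x^2,\ bc^2)\}$ on $\mathbb C$;*

*(ii) $|F_c|\le C$ on $\mathbb R$, with $C$ independent of $c$;*

*(iii) $F_c(x)-\sin(cx)\to0$ as $c\to\infty$, uniformly on compact subsets of $\mathbb R$.*

*Proof.* As $w$ runs along the real axis from $1$ through $\infty$ to $-1$, $Q(w)$ decreases strictly from $+\infty$ to $-\infty$. Along this path, define $\psi$ on $\mathbb R$ by $\psi(cQ(w))=e^{c^2\Phi(w)}$, and let $E=\psi*\phi$. By Lemma 2(ii),
$$|\psi(\xi)|=\exp\big\{\min(ac^2/2+\xi^2/4,\ bc^2/2)\big\}.$$
We have $|\phi(\xi-x-\mathrm iy)|=e^{y^2/2}\phi(\xi-x)$ and $\int e^{\xi^2/4}\phi(\xi-x)d\xi=\sqrt2e^{x^2/2}$. So $E$ is entire and satisfies the bound in (i).

For real $\zeta$, Cauchy's theorem on $\mathbb H$ moves the integral to $I_0$:
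$$E(\zeta)=c\int_{-1}^1e^{c^2\Phi(w)}\,\phi(cQ(w)-\zeta)\,Q'(w)\,dw.$$
To justify this, we check the small half-circles around the four singular points. Near $\pm1/\kappa$, the integrand is bounded. At distance $u$ from $\pm1$, both $\operatorname{Re}\Phi$ and $\operatorname{Im}Q$ are bounded, $|Q'|=O(1/u)$, and $|\operatorname{Re}Q|\to\infty$ uniformly as $u\to0$. All four contributions therefore vanish in the limit.

By Lemma 2(i) and (B.3), $z$ maps $I_0$ diffeomorphically onto $\mathbb R$. Define $\omega(x)=P(z^{-1}(x))$, which is smooth and even, with $\omega(0)=1$. Its derivative $P'/z'$ is bounded, because $z'\to\infty$ at $\pm1$. On $I_0$,
$$Q=x-\mathrm i\omega(x),\qquad\Phi=-\mathrm i\int_0^x\omega-\frac{\omega(x)^2}2.$$
Substituting $x=(\zeta+v)/c$, the terms in $\omega^2$ cancel, and
$$E(\zeta)=\int_{\mathbb R}\phi(v)\exp\Big\{-\mathrm ic^2\int_0^x\omega+\mathrm icv\,\omega(x)\Big\}\big(1-\mathrm i\omega'(x)\big)\,dv.$$
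The exponential has modulus one, so $|E|\le C$ on $\mathbb R$.

Since $\omega(x)=1+O(x^2)$, the exponent is $-\mathrm ic\zeta+O(1/c)$ for bounded $\zeta$ and $v$. In the same range, $\omega'(x)=O(1/c)$. Dominated convergence gives $E(\zeta)-e^{-\mathrm ic\zeta}\to0$ uniformly on real compact sets. Take $F_c$ to be the odd part of $-(\operatorname{Im}\psi)*\phi$. ∎

### B.4 Proof of Lemma 1

The sums $\sum p_l$ and $\sum q_l\kappa^{2l+1}$ are power series in $\kappa$ with non-negative coefficients, and they are finite on $[0,1)$. So $a$ and $b$ are analytic there, with $a(0)=b(0)=1$. By monotone convergence and (B.4), $b(\kappa)\to\infty$ as $\kappa\uparrow1$. In particular, $b$ is strictly increasing.

We next show that $a$ is continuous at $1$. By Lemma 2(ii), for $\kappa\in(0,1]$,
$$a(\kappa)=2\operatorname{Re}\Phi(\infty)=-1+2\operatorname{Im}\int_0^{\mathrm i\infty}P\,dQ.$$
As $\kappa\uparrow1$, the densities in (B.1) converge in $L^1(-1,1)$, and their power series converge locally uniformly in the unit disc. Replace the segment $[-1/2,1/2]$ by the lower half-circle in the first integral, and by the upper half-circle in the second. This shows that $P$ and $Q$ converge uniformly on a neighborhood of the closed ray $[0,\mathrm i\infty]$ in the sphere. Hence $a(\kappa)\to a(1)$.

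Suppose that $0<\kappa<\kappa'\le1$ and $a(\kappa)<a(\kappa')$. Choose $\lambda\in(0,1)$ with $a(\kappa)<\lambda^2a(\kappa')$ and $b(\kappa)<\lambda^2b(\kappa')$. Let $F_c$ be given by Lemma 4 for $\kappa$. Parts (ii) and (iii) of that lemma give $|F_c(x)|\le(1+o(1))(1+x^2)$ on $\mathbb R$.

After division by $1+o(1)$, $F_c$ thus satisfies the hypotheses of Lemma 3 for $(\kappa',\lambda c)$. It follows that $|F_c(u/c)|\le(\lambda+o(1))u$ for $0<u\le1$. Since $F_c(u/c)\to\sin u$, this is false for small $u$.

So $a$ is non-increasing. Being analytic on $[0,1)$ and non-constant, it is strictly decreasing. ∎

### B.5 The Score Function

**Lemma 5 (Score).** *Fix $\kappa\in(0,1)$ and $\delta\in(0,1/10)$. There is an odd real entire function $G$, of exponential type at most $\Omega=c\sqrt{2b/\delta}$, such that, as $c\to\infty$,*
$$\sup_{\mathbb R}|G|\le1+o(1),\qquad G'(0)\sim c\sqrt{1-4\delta},$$
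$$|G(\zeta)|^2\le C\min\big\{e^{ac^2+(1-2\delta)|\zeta|^2},\ e^{bc^2+(1-2\delta)y^2}\big\}\quad\text{for }\zeta=x+\mathrm iy.$$

*Proof.* Let $G_*(\zeta)=F_c(\sqrt{1-4\delta}\,\zeta)\,e^{-\delta\zeta^2/2}$. Lemma 4 gives $\sup_{\mathbb R}|G_*|\le1+o(1)$ and
$$|G_*(\zeta)|^2\le2\min\big\{e^{ac^2+(1-3\delta)|\zeta|^2},\ e^{bc^2-\delta x^2+(1-3\delta)y^2}\big\}.$$
Write $G_*(\zeta)=\int\Gamma(t)e^{\mathrm it\zeta}dt$. Shifting the contour in the Fourier transform gives
$$|\Gamma(t)|\le C\exp\Big\{\frac{bc^2}2-\frac{t^2}{2(1-3\delta)}\Big\}.$$
Define $G(\zeta)=\int_{-\Omega}^\Omega\Gamma(t)e^{\mathrm it\zeta}dt$, which is odd and real. Since $2|ty|\le(1-2\delta)y^2+t^2/(1-2\delta)$,
$$|G(\zeta)-G_*(\zeta)|\le Ce^{bc^2/2+(1-2\delta)y^2/2}\int_{|t|>\Omega}e^{-\delta t^2/2}dt\le Ce^{-bc^2/2+(1-2\delta)y^2/2}.$$
This proves the bounds on $|G|$.

For real $u$, $G(u/c)\to\sin(\sqrt{1-4\delta}\,u)$. The second derivatives of these rescaled functions are uniformly bounded by Bernstein's inequality. Their first derivatives at zero therefore converge. ∎

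### B.6 Rate of the Lasso

**Lemma 6 (Pilot Estimate).** *For any $m_0\ge1$, Step 1 of Section 3 gives $\|\widetilde\theta-\theta\|_\infty=O_p(r_0)$, where $r_0=\sqrt{s/(Nm_0)}$.*

*Proof.* Minimizing over $\alpha'$ leaves Huber's convex loss (see She and Owen, 2011). Its derivative is $\chi(v)=(-\Lambda)\vee(v\wedge\Lambda)$, with $\Lambda=Nr_0/s$. Note that $|\chi(v)-v|\le v^2/\Lambda$.

Let $X$ be the matrix whose columns are $x_{it}$ and the period dummies. Its entries are bounded, and $\sum(x_{it}-\bar x_t)^2\ge D^2/(NT)$, where $\bar x_t$ is the period mean. So the smallest eigenvalue of $X'X$ is at least $N/C$.

Put $e=\bar y-\theta-\alpha$. Assumption 1 gives $\|e\|^2=O_p(N/m_0)$ and $\|X'e\|=O_p(\sqrt{N/m_0})$. Thus $s\Lambda$, $\|e\|^2/\Lambda$ and $\|X'e\|$ are all $O_p(Nr_0)$.

Fix $A>0$. Consider a candidate $(\beta,\lambda)-\xi$ with $\|\xi\|=Ar_0$, and let $h=X\xi$. The outward radial derivative of the loss has the sign of
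$$h'\chi(h+\alpha+e)\ge\|h\|^2-|h'e|-\|h\|_\infty\Big\{2s\Lambda+\frac{2\|h\|^2+2\|e\|^2}\Lambda\Big\}.$$
Here $\|h\|_\infty\le CAr_0=o(\Lambda)$. The right side is therefore at least $Nr_0^2\{A^2/C-A\cdot O_p(1)\}$, where the $O_p(1)$ term depends on neither $\xi$ nor $A$.

For large $A$, this is positive on the whole sphere with probability close to one. By convexity, every minimizer then lies inside the sphere. ∎

### B.7 Unbiased Polynomial Scores

**Lemma 7 (Mean and Variance).** *Condition on the $J_0$ data, and let $\mu_{it}$ be the mean of $v_{ijt}$ for $j\in J_1$. Then $EU_{it}=G_d(\mu_{it})$ and, with $V$ as in (A.3),*
$$\operatorname{Var}\Big(\sum_{i,t}w_{it}U_{it}\Big)\le T\sum_{i,t}w_{it}^2\,V(G_d,\mu_{it}).$$

*Proof.* A symmetric polynomial that is affine in each variable is determined by its values on the diagonal. Taylor's formula therefore gives
$$U_{it}=\sum_{r=0}^d\frac{G_d^{(r)}(\mu_{it})}{r!}\binom mr^{-1}\sum_{|A|=r}\ \prod_{j\in A}(v_{ijt}-\mu_{it}).$$
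By independence across $j$, products over non-empty sets have mean zero. Products over different sets are uncorrelated, even when they belong to different cells.

Fix $t$ and a set $A$ of size $r\ge1$. The covariance matrix of the products across $i$ is an entrywise product of $r$ covariance matrices, each at most $mI_N$. It is a principal submatrix of their Kronecker product, so it is at most $m^rI_N$. Hence
$$\operatorname{Var}\Big(\sum_iw_{it}U_{it}\Big)\le\sum_iw_{it}^2\sum_{r=1}^d\frac{G_d^{(r)}(\mu_{it})^2}{r!}\cdot\frac{m^r}{m(m-1)\cdots(m-r+1)}.$$
The last ratio is at most $(1-\delta)^{-r}$, because $r\le\delta m$. Summing over $t$ costs at most a factor $T$, by the Cauchy–Schwarz inequality. ∎
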